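# Gambler's Ruin Leads to Broken Ergodicity and Critical Scaling in Double Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on noisy data predicts worst when it has just enough parameters to fit those data, and recovers when more are added. Li and Goldenfeld used dynamical mean-field theory to describe this "double descent" in linear regression as a dynamical phase transition. Here we give an elementary, self-contained proof of their result. At every finite size, the response function is exactly the survival probability of a random walk on a half-line. In the thermodynamic limit this walk is the classical gambler's ruin. The susceptibility is the mean time to ruin, the rigidity is the probability of escape, and the interpolation threshold is the fair game. The mean-field equations, the critical scaling function and the violation of the fluctuation–dissipation theorem all follow. The scaling form holds with a bounded error at all times, capacities and regularization strengths.

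---

Adding parameters to a model lets it fit more of the signal in its training data, but also more of the noise. The prediction error peaks at the interpolation threshold, where the training data can first be fitted exactly. Beyond the threshold it falls again [1].

Li and Goldenfeld [2] analyzed this threshold as a critical point of the training dynamics of linear regression. They obtained the limiting errors, the critical exponents and scaling function, and a London-type response that violates the fluctuation–dissipation theorem (FDT). Their method, dynamical mean-field theory (DMFT), evaluates a path integral at a saddle point. It has a cavity formulation [3] and rigorous versions for general classes of models [4]. Later work treats random features and other convex losses [5].

The shortest rigorous route we know is an older one. One diagonalizes the sample covariance and integrates over the Marchenko–Pastur law [6], as in earlier calculations of critical slowing down and of the errors [7,8]. The work then lies in that law. A short resolvent proof [9] uses martingale concentration, rank-one perturbation bounds and the Stieltjes continuity theorem. Another proof reduces the data matrix to bidiagonal form [10] and identifies the limiting measure through its orthogonal polynomials (see [11]). In either case one must still evaluate the spectral integrals and take their limit at the spectral edge.

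In this Letter we show that the limiting spectrum need not be found. The bidiagonal matrix already specifies a Markov chain, and the response function is its survival probability. The thermodynamic limit then requires only the law of large numbers. Conditioning on the first jump gives the steady state and the closed DMFT equations, and the tail of the ruin time gives the scaling function.

The tools are classical. The bidiagonal reduction comes from [10] and has been applied to iterative solvers [11]. The link between tridiagonal matrices and birth–death chains goes back to Karlin and McGregor, and our ruin time is the busy period of the M/M/1 queue [12]. A related diffusion describes the smallest eigenvalues of such matrices [13]. Our contribution is to express the learning problem through the ruin time and to base the proof on it.

Reference [2] does not label a theorem. We take its main theorem to be Results A–D below. Proofs not given in the text are in the End Matter and the Supplemental Material (SM). No result of random matrix theory or DMFT is assumed.

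***Stochastic gradient descent as a first-passage problem.***— Let $X$ be an $N\times d$ matrix of independent standard Gaussians. A teacher $\beta$ produces labels $y=X\beta/\sqrt d+\epsilon$, with independent centered Gaussian noise of variance $D$. The student minimizes $\frac12|X\hat\beta/\sqrt d-y|^2+\frac\lambda2|\hat\beta|^2$, with $\lambda\ge0$, by gradient steps of size $\zeta$. Each step includes each sample independently with probability $\gamma>0$.

We condition on the teacher and the initialization, which are independent of $X$ and $\epsilon$. As in [2], they satisfy
$$|\beta|^2/d\to r,\qquad |\hat\beta(0)|^2/d\to r_0,\qquad \beta\cdot\hat\beta(0)/d\to0 .$$
Put $C_0=r+r_0$. Also as in [2], we first let $\zeta\to0$, then $d,N\to\infty$ with $d/N\to\alpha\in(0,\infty)$, and take long times last.

Write $u=\hat\beta-\beta$, $B=\sqrt{\gamma/d}\,X$ and $\xi=\sqrt\gamma\,\epsilon$. The limit $\zeta\to0$ gives (SM Sec. II)
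$$\partial_tu=-B^\top h-\lambda(u+\beta),\qquad h=Bu-\xi. \tag{1}$$
With $H=B^\top B+\lambda$, the response and correlation functions are
$$R(t)=\lim\frac{\operatorname{tr}e^{-tH}}d,\qquad C(t,t')=\lim\frac{u(t)\cdot u(t')}d,\qquad Q(t,t')=\lim\frac{h(t)\cdot h(t')}{\gamma N}.$$
The generalization error is $\varepsilon_g(t)=D+C(t,t)$ and the training error is $\varepsilon_t(t)=Q(t,t)$.

Now consider a walker on $\{0,1,2,\dots\}$ who starts at 1 and is ruined on reaching 0. The walker jumps up at rate $p$ and down at rate $q$, where
$$p=\gamma,\qquad q=\gamma/\alpha .$$
Let $T\le\infty$ be the ruin time, $S(t)=\mathbb P(T>t)$ the survival probability, and $f=-S'$. A star denotes the same quantity with $p$ and $q$ exchanged.

**Lemma** (SM Sec. I). *Let $B$ be an $n\times n'$ matrix of independent $\mathcal N(0,v)$ entries, and let $a$ be a unit vector independent of $B$. Then $S_B(t)=a^\top e^{-tB^\top B}a$ is the survival probability of such a walker with site-dependent rates $p_k,q_k$. For $k\le\min(n,n')$, these rates are sums of $n'-k$ and $n-k+1$ squares of independent $\mathcal N(0,v)$ variables, respectively.*

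*If $v\to0$, $n'v\to p$ and $nv\to q$, then $S_B\to S$ and $-S_B'\to f$ in $L^1$, uniformly on bounded time intervals.*

Since Eq. (1) is linear, the Lemma determines all three observables. Write $f_\lambda(t)=e^{-\lambda t}f(t)$ and $\Lambda_t\psi(t)=\psi(t)+\lambda\int_0^t\psi$.

**Result A** (SM Secs. II and III). *The limits $R,C,Q$ exist in $L^1$ and equal*
$$R(t)=e^{-\lambda t}S(t), \tag{2}$$
$$C(t,t')=(r_0+r\Lambda_t\Lambda_{t'})R(t+t')+\gamma D\int_0^t\!\!\int_0^{t'}f_\lambda(\tau+\tau')\,d\tau'd\tau, \tag{3}$$
$$Q(t,t')=q^{-1}(r_0+r\Lambda_t\Lambda_{t'})f_\lambda(t+t')+D\Lambda_t\Lambda_{t'}R^*(t+t'). \tag{4}$$
*Let $L=(\delta+\gamma R)^{-1}$ be the inverse under causal convolution. Then $Q=L*(D+C)*L^\top$, with one factor acting on each time. A single weight with given teacher and initial values converges, in finite-dimensional distributions, to the DMFT process*
$$\partial_t\hat\beta=-\frac\gamma\alpha L*(\hat\beta-\beta)-\lambda\hat\beta+\eta, \tag{5}$$
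*where $\eta$ is centered Gaussian with covariance $\gamma^2Q/\alpha$. This process has response $R$ and, averaged over the weights, correlation $C$.*

***Time to ruin as the origin of the generalization divergence.***— By Eq. (2), the susceptibility $\chi=\int_0^\infty R$ at $\lambda=0$ is the mean of $T$. The rigidity $\rho=S(\infty)$ is the probability of escape.

**Result B.** *The rigidity is $\rho=(1-1/\alpha)_+$. For $\lambda=0$, the susceptibility is $\alpha/[\gamma(1-\alpha)]$ when $\alpha<1$ and is infinite otherwise. Moreover,*
$$\varepsilon_g(\infty)=\begin{cases}D(1+\gamma\chi)=\dfrac D{1-\alpha},&\alpha<1,\\[2mm] \dfrac{\alpha-1}\alpha\,C_0+\dfrac{D\alpha}{\alpha-1},&\alpha>1,\end{cases}\qquad \varepsilon_t(\infty)=D(1-\alpha)_+ . \tag{6}$$
*For $\lambda>0$,*
$$\varepsilon_g(\infty)=\frac{D+r\lambda^2\chi^2}{1-\alpha(1-\lambda\chi)^2}. \tag{7}$$

*Proof.* Let a tilde denote the Laplace transform. The first jump either ruins the walker or leads to site 2, from which ruin takes two independent copies of $T$. Hence $(z+p+q)\tilde f=q+p\tilde f^2$. Together with $z\tilde S=1-\tilde f$, this gives
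$$z=(1-\tilde f)\,(q/\tilde f-p),\qquad 1/\tilde S=q/\tilde f-p. \tag{8}$$
For $z>0$ we have $\tilde f<1$, so both factors in the first equation are positive. As $z\to0$ one of them must vanish, so $\tilde f(0)=\min(1,1/\alpha)$. This gives $\rho=1-\tilde f(0)$ and, at $\lambda=0$, $\chi=\tilde S(0)$.

The double Laplace transform of any $\psi(t+t')$ is $(\tilde\psi_1-\tilde\psi_2)/(z_2-z_1)$, where $\tilde\psi_i=\tilde\psi(z_i)$. Subtracting Eqs. (8) at $z_1$ and $z_2$ therefore gives the transforms
$$f(t+t')\mapsto\frac{\tilde f_1\tilde f_2}{qZ},\qquad S(t+t')\mapsto\frac{\tilde S_1\tilde S_2}Z,\qquad Z=1-\alpha\tilde f_1\tilde f_2 . \tag{9}$$
They extend to $z_1=z_2$ by continuity.

Let $t=t'\to\infty$ in Eq. (3), and use Eq. (9) at $z_1=z_2=\lambda$, as a monotone limit if $\lambda=0$. The terms of $\varepsilon_g$ proportional to $D$ sum to $D(1+\alpha\tilde f^2/Z)=D/Z$. For $\lambda>0$ the remaining term tends to $r\lambda^2\chi^2/Z$, and $\tilde f(\lambda)=1-\lambda\chi$. For $\lambda=0$ it is $C_0S(2t)\to C_0\rho$.

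Finally, Eq. (4) at $\lambda=0$ gives $\varepsilon_t(t)=C_0f(2t)/q+DS^*(2t)$. Here $f\to0$ by Eq. (16) below, and $S^*(\infty)=(1-\alpha)_+$. ∎

***Scaling and data collapse from the tail of the ruin time.***— The double integral in Eq. (3) at equal times is an average of $\min(T,2t-T)_+\,e^{-\lambda T}$. The density of $T$ has a $\tau^{-3/2}$ tail, cut off exponentially by the bias of the walk. Inserting this tail gives the scaling law.

**Result C** (End Matter). *Let $\kappa=\gamma(1-\alpha)^2/4+\lambda$. For all $\alpha>0$, $\lambda\ge0$ and $t\ge0$,*
$$\left|\varepsilon_g(t)-\frac{D\,F(\kappa t)}{\sqrt{(1-\alpha)^2+4\lambda/\gamma}}\right|\le C_0+3D, \tag{10}$$
*where the case $\kappa=0$ is read by continuity, and*
$$F(x)=(2+4x)\operatorname{erf}\sqrt x-(1+4x)\operatorname{erf}\sqrt{2x}+2\sqrt{x/\pi}\,\big(2e^{-x}-\sqrt2\,e^{-2x}\big). \tag{11}$$
*For $D>0$ and $\lambda\to0$, the maximum of $\varepsilon_g(\infty)$ over $\alpha$ has height $\frac D2\sqrt{\gamma/\lambda}+O(1)$ and lies at $\alpha=1-\lambda/\gamma+O(\lambda^{3/2})$.*

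Equation (11) is the scaling function of [2]. At $\lambda=0$, Eq. (10) says that $|1-\alpha|\,\varepsilon_g$ differs from $DF(\gamma|1-\alpha|^2t/4)$ by $O(|1-\alpha|)$, uniformly in time. The critical exponents are therefore $\sigma=1$ and $\phi=2$ on both sides of the transition. At $\alpha=1$,
$$\varepsilon_g(t)=2(2-\sqrt2)\,D\sqrt{\gamma t/\pi}+O(1).$$

***Escape and the dynamical transition at the interpolation threshold.***— For $\alpha>1$ the walker may never be ruined, so a perturbation is never entirely forgotten. Write $\hat R(\omega)=\int_0^\infty R(t)e^{-i\omega t}dt$, understood as a distribution. Let $\Delta(t)$ be the mean of $\hat\beta(t)-\beta$ when a force $j(t)$ is added to Eq. (5).

The FDT of [2] concerns the part of $C$ carried by the initial condition, which at $\lambda=0$ is $C^{\rm eff}(t,t')=C_0S(t+t')$. Its spectrum $\hat{\mathcal C}(\omega)$ is defined there by evaluating its double transform at opposite frequencies. Since $C^{\rm eff}$ is not stationary, this is the spectrum of the correlation integrated over the waiting time.

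**Result D** (SM Sec. IV). *Let $\lambda=0$ and $\alpha\ne1$. The response has the London form and obeys a sum rule:*
$$\hat R(\omega)=\rho\Big[\mathrm{PV}\frac1{i\omega}+\pi\delta(\omega)\Big]+\hat R_{\rm reg}(\omega),\qquad \rho+\frac1\pi\int_{-\infty}^\infty\operatorname{Re}\hat R_{\rm reg}\,d\omega=1 . \tag{12}$$
*Here $\hat R_{\rm reg}$ is analytic on and below the real axis. Without a force, $\Delta(t)\to\rho\Delta(0)$. If $j$ is bounded and continuous, and $j(t)-j(t-\tau)\to0$ as $t\to\infty$ for each $\tau$, then*
$$\partial_t\Delta(t)-\rho\,j(t)\to0. \tag{13}$$
*For $\alpha<1$ the FDT holds at temperature $C_0/2$:*
$$\hat{\mathcal C}(\omega)=-\frac{C_0}\omega\operatorname{Im}\hat R(\omega). \tag{14}$$
*In the time domain, on both sides of the transition and for $\tau>0$,*
$$-\int_0^\infty\partial_\tau C^{\rm eff}(t+\tau,t)\,dt=\frac{C_0}2\,[R(\tau)-\rho]. \tag{15}$$
*Thus for $\alpha>1$ the FDT fails by exactly the rigidity. In that phase no bounded correlation function satisfies it at any positive temperature.*

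***Discussion.***— The proof uses the Lemma, the quadratic relation (8), and one sine series for the symmetric walk. It needs no saddle point, concentration inequality, continuity theorem for transforms or Stieltjes inversion. The steady state is obtained without evaluating an integral.

The walk also explains why $\lambda$ and $\gamma(1-\alpha)^2/4$ enter the scaling law through their sum. Each acts as a killing rate for the symmetric walk.

The Lemma relies on rotation invariance, and hence on the Gaussian inputs assumed in [2]. We make no claim about the extensions to other architectures suggested there. In the limit studied, minibatch sampling enters Eq. (1) only through $\gamma t$ and $\lambda/\gamma$, so it rescales the time and the penalty and has no other effect.

---

## End Matter

We prove Result C, treating first the scaling form and then the rounded peak.

***Calculation of the scaling function.***— The ruin density is $f=qP$, where $P(t)$ is the probability of being at site 1. A path from 1 to 1 has equally many up and down jumps. Its weight is unchanged if both off-diagonal rates are replaced by $c=\sqrt{pq}$ while the total exit rate $p+q$ is kept. Hence
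$$f(t)=q\,e^{-\mu t}g(ct),\qquad \mu=(\sqrt p-\sqrt q)^2, \tag{16}$$
where $g$ is $P$ for the symmetric walk with unit rates. That walk has modes $\sin kn$ with decay rates $2-2\cos k$. Setting $y=2\sin(k/2)$ gives
$$g(\tau)=\frac2\pi\int_0^\pi \sin^2k\;e^{-\tau(2-2\cos k)}dk=\frac2\pi\int_0^\infty y^2\sqrt{(1-y^2/4)_+}\;e^{-\tau y^2}dy .$$
Dropping the square root gives the upper bound $g_\infty(\tau)=\tau^{-3/2}/(2\sqrt\pi)$. The square root differs from 1 by at most $\min(1,y^2/4)$, so
$$\int_0^\infty\tau\,(g_\infty-g)\,d\tau\le\frac2\pi\int_0^\infty\min(y^{-2},\tfrac14)\,dy=\frac2\pi . \tag{17}$$

The first term of Eq. (3) lies in $[0,C_0]$, because $0\le R(t)\le e^{-\lambda t}$ and $\Lambda_te^{-\lambda t}=1$. At $t=t'$ the second term is $DV$, where
$$V=c^2\int_0^\infty\theta(\tau)\,e^{-(\mu+\lambda)\tau}g(c\tau)\,d\tau,\qquad \theta(\tau)=\min(\tau,2t-\tau)_+\le\tau .$$
Define $I(k)=\int_0^\infty\theta(\tau)e^{-k\tau}g_\infty(\tau)\,d\tau$. Equation (17) gives
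$$0\le\sqrt c\,I(\mu+\lambda)-V\le2/\pi. \tag{18}$$

Since $\theta(\tau)=2\min(\tau,t)-\min(\tau,2t)$, we have $2\sqrt k\,I(k)=2G(kt)-G(2kt)$. Here one integration by parts gives
$$G(x)=\frac1{\sqrt\pi}\int_0^\infty\min(y,x)\,y^{-3/2}e^{-y}dy=(1+2x)\operatorname{erf}\sqrt x+2\sqrt{x/\pi}\,e^{-x}-2x .$$
The combination $2G(x)-G(2x)$ is Eq. (11). The scaling form in Eq. (10) is therefore $D\sqrt\gamma\,I(\kappa)$.

It remains to replace $c$ by $\gamma$, and $\mu$ by $\mu_0=\gamma(1-\alpha)^2/4$. At $\alpha=1$ they already agree. Otherwise $\theta(\tau)e^{-\lambda\tau}\le\tau$ gives
$$I(\mu+\lambda)\le\tfrac12\mu^{-1/2},\qquad |I(\mu+\lambda)-I(\kappa)|\le\tfrac12\big|\mu^{-1/2}-\mu_0^{-1/2}\big| .$$
Substituting $c=\gamma\alpha^{-1/2}$ and $\mu=\gamma(1-\alpha^{-1/2})^2$, we obtain
$$\big|\sqrt c\,I(\mu+\lambda)-\sqrt\gamma\,I(\kappa)\big|\le\frac1{2(1+\alpha^{-1/4})}+\frac{\sqrt\alpha+2}{2(\sqrt\alpha+1)}\le\frac32 . \tag{19}$$
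By Eqs. (18) and (19), $\varepsilon_g-D\sqrt\gamma\,I(\kappa)$ lies between $-(\frac12+\frac2\pi)D$ and $C_0+\frac52D$. This proves Eq. (10).

***Rounding and shift of the peak by regularization.***— Put $\ell=\lambda/\gamma$ and change variables from $\alpha$ to $w\in(-1,1)$:
$$\alpha=\frac{1+w}{(1-w)(1+\ell)},\qquad \Omega=\sqrt{\frac{\ell+w^2}{1+\ell}} .$$
The smaller root of Eq. (8) at $z=\lambda$ is $\tilde f=(1-w)/(1+\Omega)$, and $Z=2\Omega/(1+\Omega)$. Equation (7) becomes
$$\varepsilon_g(\infty)=\frac{D-r\ell}{2\Omega}+\frac{D+r\ell}2+r(1-\tilde f). \tag{20}$$
Since $|\partial_w\Omega|\le1$, we have $|\partial_w\tilde f|\le3$. Take $\ell$ small enough that $r\ell\le D/2$. Any $w$ at which Eq. (20) is at least its value at $w=0$ then satisfies
$$\tfrac14D\big[\ell^{-1/2}-(\ell+w^2)^{-1/2}\big]\le3r|w| .$$
For small $\ell$ this forces $w^2\le\ell$. The bracket is then at least $w^2/[2(2\ell)^{3/2}]$, so $w=O(\ell^{3/2})$. The maximum therefore lies at $\alpha=1-\ell+O(\ell^{3/2})$, and its height is $D/(2\sqrt\ell)+O(1)$. ∎

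---

## Supplemental Material

### I. From the Data Matrix to the Walk

We prove the Lemma in three steps.

*Reduction* [10]. By rotation invariance, take $a=e_1$. Multiply $B$ on the left by an orthogonal matrix, depending only on the first column, that sends this column to $(\sqrt{q_1},0,\dots,0)^\top$. Next apply to columns $2,\dots,n'$ an orthogonal matrix, depending only on the rest of the first row, that sends it to $(\sqrt{p_1},0,\dots,0)$.

Each transformation is independent of the other entries on which it acts. The remaining $(n-1)\times(n'-1)$ block therefore again has independent $\mathcal N(0,v)$ entries. After $M=\min(n,n')$ such rounds we obtain a matrix $J$ whose only nonzero entries are
$$J_{kk}=\sqrt{q_k},\qquad J_{k,k+1}=\sqrt{p_k},\qquad k\le M .$$
These have the stated distributions, with $p_M=0$ if $M=n'$. Set all rates beyond site $M$ to zero.

*Identification.* The right multiplications fix $e_1$, so $S_B(t)=(e^{-tJ^\top J})_{11}$. Since $Je_1=\sqrt{q_1}\,e_1$,
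$$-S_B'(t)=(J^\top e^{-tJJ^\top}J)_{11}=q_1\,(e^{-tJJ^\top})_{11}. \tag{S1}$$
On sites $1,\dots,M$, the matrix $-JJ^\top$ is tridiagonal with diagonal $-(p_k+q_k)$, and its two entries across the bond $(k,k+1)$ have product $p_kq_{k+1}$. Its other entries vanish. The generator of the walk has the same diagonal and the same products on these sites, and a walker who leaves them never returns.

A path from 1 to 1 crosses each bond equally often in both directions. All powers of the two matrices thus have the same $(1,1)$ entry. Hence Eq. (S1) is $q_1$ times the probability of being at site 1, which is the ruin density. As $S_B(0)=1$, the function $S_B$ is the survival probability.

*Limit.* Couple this walker to the one with constant rates. At site $k$, let them jump up together at rate $\min(p_k,p)$ and down together at rate $\min(q_k,q)$. They then separate at rate $|p_k-p|+|q_k-q|$.

The constant-rate walker needs $K$ upward jumps to pass site $K$, which by time $t$ has probability at most $pt/K$. The probability of separation by time $t$ is therefore at most
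$$\delta_K=\frac{pt}K+t\sum_{k\le K}\big(|p_k-p|+|q_k-q|\big).$$
It follows that $|S_B-S|\le\delta_K$ and $|S_B'+f|\le|q_1-q|+q\delta_K$. For fixed $k$, the means of $p_k,q_k$ tend to $p,q$, and their variances are at most $2\max(n,n')v^2\to0$. Take expectations, then the size limit, then $K\to\infty$. ∎

### II. Generalization and Training Errors in the Thermodynamic Limit

*Small steps.* Fix the data. A stochastic gradient step is an Euler step for Eq. (1) plus a term with conditional mean zero and conditional second moment $O(\zeta^2)(1+|u|^2)$. The drift is affine, so the mean follows the Euler scheme exactly. The total variance obeys $v_{k+1}\le(1+O(\zeta))v_k+O(\zeta^2)$, and is $O(\zeta)$ after $t/\zeta$ steps. The iterates thus converge in mean square to the solution of Eq. (1).

*Large size.* Put $H^*=BB^\top+\lambda$ and $b(t)=e^{-tH}\hat\beta(0)-\Lambda_te^{-tH}\beta$. The solution of Eq. (1) is
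$$u(t)=b(t)+B^\top\!\int_0^te^{-\tau H^*}\xi\,d\tau,\qquad h(t)=Bb(t)-\Lambda_te^{-tH^*}\xi .$$
The products $u(t)\cdot u(t')/d$ and $h(t)\cdot h(t')/d$ are sums and bounded time integrals of three kinds of terms, with $a,a'\in\{\beta,\hat\beta(0)\}$.

1. The terms $a^\top e^{-\tau B^\top B}a'/d$ and their $\tau$-derivatives. By the Lemma applied to the directions of $a\pm a'$, these tend to $\lim(a\cdot a'/d)$ times $S(\tau)$ and $-f(\tau)$, respectively.

2. The term $\xi^\top e^{-\tau BB^\top}\xi/d$ and its derivative. Since $|\xi|^2/d\to qD$, the Lemma applied to $B^\top$ gives the limits $qDS^*(\tau)$ and $-qDf^*(\tau)$. By Eq. (16), $f^*=\alpha f$, so the latter is $-\gamma Df(\tau)$.

3. The cross terms $\xi^\top Be^{-\tau B^\top B}a/d$. Their mean square is at most $\gamma D\,\mathbb E|Ba|^2/d^2=O(1/d)$.

All these limits hold in $L^1$, uniformly for bounded $\tau$. Collecting them and using $\gamma N/d\to q$ gives Eqs. (3) and (4). Applying the Lemma to each diagonal entry of $e^{-tH}$ gives Eq. (2).

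### III. The Dynamical Mean-Field Equations

*Closed equations.* Let $s$ be the Laplace variable and $z=s+\lambda$. Then $\tilde R(s)=\tilde S(z)$, and $\Lambda$ acts as multiplication by $z/s$. From Eq. (8) and $f^*=\alpha f$,
$$\tilde L=\frac1{1+\gamma\tilde S}=\frac{\tilde f}{q\tilde S}=1-\alpha\tilde f=z\tilde S^*,\qquad \frac1{\tilde R}=s+\lambda+q\tilde L . \tag{S2}$$
The last identity says that $R$ is the Green function of Eq. (5).

Put $W=r_0+rz_1z_2/(s_1s_2)$, and let $E$ be the double transform of $D+C$. Apply Eq. (9) to Eqs. (3) and (4), noting that $Z^*=Z$:
$$E=\frac1Z\Big[W\tilde S_1\tilde S_2+\frac D{s_1s_2}\Big],\qquad \tilde Q=\frac1Z\Big[W\frac{\tilde f_1\tilde f_2}{q^2}+\frac{Dz_1z_2\tilde S_1^*\tilde S_2^*}{s_1s_2}\Big]=\tilde L_1\tilde L_2E .$$
This proves $Q=L*(D+C)*L^\top$. The correlation of $\hat\beta-\beta$ in Eq. (5), averaged over teacher and initial values, has transform
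$$\tilde S_1\tilde S_2\big(W+\gamma^2\tilde Q/\alpha\big)=W\tilde S_1\tilde S_2+(1-Z)E=E-\frac D{s_1s_2}.$$
It therefore equals $C$.

*The single weight.* We use the usual cavity step (see [3]), which is exact for a linear flow. Let $a$ be the first column of $B$. Let $u^\circ,h^\circ$ solve Eq. (1) with that column and the first weight deleted, and put $\eta_d=-a\cdot h^\circ$.

The difference $x=u-(0,u^\circ)$ satisfies $\partial_tx=-Hx+(\eta_d-\lambda\beta_1)e_1$, with $x(0)=u_1(0)e_1$. With $R_d(t)=(e^{-tH})_{11}$, it follows that
$$u_1(t)=R_d(t)u_1(0)+\int_0^tR_d(t-\tau)\,[\eta_d(\tau)-\lambda\beta_1]\,d\tau . \tag{S3}$$
The column $a$ is independent of $h^\circ$. Given $h^\circ$, the process $\eta_d$ is thus centered Gaussian with covariance $\gamma\,h^\circ(t)\cdot h^\circ(t')/d$. By Sec. II this covariance tends to $\gamma^2Q/\alpha$ in $L^1$. In particular, $\eta_d$ is bounded in $L^2$ on bounded time intervals.

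The Lemma and $0\le R_d\le1$ give $R_d\to R$ in $L^2$. By the Cauchy–Schwarz inequality, replacing $R_d$ by $R$ in Eq. (S3) makes an error that vanishes in $L^1$. What remains is conditionally Gaussian, and its mean and limiting covariance are those of the solution of Eq. (5). This completes Result A. ∎

### IV. The London Response and the Fluctuation–Dissipation Theorem

Let $\lambda=0$ and $\alpha\ne1$, so that $R=S$ and $\mu>0$.

*Pole and sum rule.* By Eq. (16), $S(t)-\rho=\int_t^\infty f=O(e^{-\mu t})$. Its transform $\hat R_{\rm reg}$ is analytic for $\operatorname{Im}\omega<\mu$, and the constant $\rho$ contributes the bracket in Eq. (12).

The function $S(|t|)-\rho$ and its derivative are square integrable, so its Fourier transform $2\operatorname{Re}\hat R_{\rm reg}$ is integrable. Fourier inversion at $t=0$ gives the sum rule.

*Persistent motion.* Equation (5) gives $\Delta=S\,\Delta(0)+S*j$. Hence $\Delta\to\rho\Delta(0)$ when $j=0$, and in general
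$$\partial_t\Delta(t)=-f(t)\Delta(0)+j(t)-\int_0^tf(\tau)\,j(t-\tau)\,d\tau .$$
Since $\int_0^\infty f=1-\rho$, dominated convergence gives Eq. (13).

*Fluctuation and dissipation.* For $\alpha<1$, the double transform of $C_0S(t+t')$ converges absolutely at $z_1=-z_2=i\omega$. It equals
$$\hat{\mathcal C}(\omega)=C_0\,\frac{\hat R(\omega)-\hat R(-\omega)}{-2i\omega},$$
which is Eq. (14). By Eqs. (9) and (S2) it also equals
$$\frac{C_0|\hat R|^2}{1-\alpha^{-1}\big|\gamma\hat R/(1+\gamma\hat R)\big|^2},$$
which is the spectrum used in [2].

On both sides of the transition, the left side of Eq. (15) is $C_0\int_0^\infty f(2t+\tau)\,dt=\frac{C_0}2[S(\tau)-\rho]$.

Finally, let $\alpha>1$, and suppose that $-\mathcal C'(\tau)=\Theta R(\tau)$ for all $\tau>0$ at some temperature $\Theta>0$. Then $\mathcal C'\le-\Theta\rho<0$, so $\mathcal C$ is unbounded. This completes Result D. ∎
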